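\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bm}[1]{{\text{\boldmath $#1$}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}

\begin{document}

\begin{frontmatter}

\title{Quasi-Polynomial Query Algorithm for Approximating a Black Box by an Ordered Multi-Terminal Binary Decision Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be an arbitrary multi-valued function of $m$ Boolean variables, and let $\opt$ be the least error with which an ordered multi-terminal binary decision diagram (OMTBDD) of width $w$ in a given variable order approximates $f$.
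We give a membership query algorithm that outputs an OMTBDD with error at most $(1+\gamma)\opt+\varepsilon$ in time $(wm/\varepsilon)^{O(\gamma^{-2}\log^2 m)}$.
It works under every product distribution and extends to distributions generated by small deterministic automata.
We also prove that an OMTBDD with error $\opt+\varepsilon$ cannot be found in time polynomial in $w$, $m$ and $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even under the uniform distribution and with no separate limit on the output size.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An \emph{ordered binary decision diagram (OBDD)} evaluates a Boolean function by reading its variables in a fixed order while moving through a directed acyclic graph \cite{B86}.
Allowing more than two output values gives an \emph{ordered multi-terminal binary decision diagram (OMTBDD)} \cite{F97}.
Such diagrams can be compared, combined and used for counting in polynomial time.
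It is therefore attractive to convert a classifier that can only be evaluated into an OMTBDD.

Nakamura \cite{N23} showed that an OMTBDD with $n$ nodes over $m$ variables can be identified with $n$ equivalence queries and $O(n(n+\log m))$ membership queries, and used his algorithm to convert decision trees and random forests.
The conversion worked well on some datasets.
On others it produced diagrams with up to two million nodes and poor accuracy, and his paper ends by asking whether compact and accurate diagrams exist in those cases.
The theory of exact identification does not address this question.
Its bounds depend on the size of the diagram that represents the black box exactly, and changing a constant function on a random one percent of the inputs already makes that size exponential.

In this paper we study the algorithmic problem behind the question.
We are given membership queries for an arbitrary function $f$, and we want an OMTBDD that approximates $f$ almost as well as the best OMTBDD of width $w$ does.
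The output has to be an OMTBDD, since the operations available on diagrams are the purpose of the conversion.

We prove that this problem can be solved in quasi-polynomial time (Theorem~\ref{th:main}).
If the best diagram of width $w$ has error $\opt$, our algorithm ALearn-OMTBDD finds a diagram with error at most $(1+\gamma)\opt+\varepsilon$ in time
\[
(wm/\varepsilon)^{O(\gamma^{-2}\log^2 m)} .
\]
The number $\opt$ need not be small, and the inputs on which $f$ deviates from the best diagram may be chosen adversarially.
The algorithm asks no equivalence queries, and its membership queries are nonadaptive.
The input distribution may be any product distribution, a Markov chain, or more generally a distribution generated by a given small deterministic automaton.
To our knowledge, no earlier algorithm that outputs an ordered diagram achieves even error $O(\opt)+\varepsilon$ in time subexponential in both $w$ and $m$.

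A diagram of width $w$ is the same thing as a nonuniform one-pass streaming algorithm with $\log w$ bits of memory.
Suppose that some such algorithm computes $f$ with error $\alpha$.
Then our result constructs, from queries alone, one with error $(1+\gamma)\alpha+\varepsilon$ whose memory is $O(\gamma^{-2}\log^2m\cdot\log(wm/\varepsilon))$ bits.

The difficulty is that a diagram must forget information at each of its $m$ levels.
A natural method replaces each prefix by a sampled prefix with similar behavior.
One such replacement can cost as much as $\opt$, and the resulting bound is $O(m\cdot\opt)$.
We instead cut the variables in the middle, solve the right half for many averages of $t$ sampled prefixes, and let the left half choose among the solutions.
Our main lemma shows that, in squared loss, the noise of the two halves is charged only once, apart from a $1/t$ fraction that sampling passes from left to right.
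The total loss is thus a factor $(1+1/t)^{\lceil\log m\rceil}$, which is close to $1$ when $t$ is a large multiple of $\log m$.

We also prove that the accuracy cannot be removed from the exponent (Theorem~\ref{th:hard}).
Error $\opt+\varepsilon$ is not achievable in time polynomial in $w$, $m$ and $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Under the randomized exponential time hypothesis, every polynomial bound already fails at some accuracy $\varepsilon=1/\mathrm{polylog}(w)$, where our algorithm is still quasi-polynomial.
Whether constant $\gamma$ admits polynomial time remains open.

\paragraph{Related Work}

Exact query learning of OBDDs goes back to Gavald\`a and Guijarro \cite{GG95}, who adapted Angluin's algorithm for automata \cite{A87}.
It was improved in \cite{N05} and extended to OMTBDDs in \cite{N23}.
Two earlier algorithms output automata when the black box is not exactly a small automaton.
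That of Ron and Rubinfeld \cite{RR95} corrects persistent errors that occur independently at random.
That of Gopalan, Klivans and Meka \cite{GKM12} outputs an ordered branching program under a product distribution when the black box itself has a small prefix cover.
Neither gives our guarantee for an arbitrary black box.

Competing with the best member of a class is known as agnostic learning \cite{KSS94}.
Membership query algorithms are known for decision trees \cite{GKK08} and DNF formulas \cite{G26}, with hypotheses outside those classes.
Decision trees can also be approximated by decision trees \cite{BLQT22,BLT22}.
In the quantum setting, matrix product states can be learned agnostically \cite{BBK24,CC26}.
These are linear relatives of ordered diagrams, but a linear representation does not yield a small diagram.
For example, $\sum_{i\le k}x_ix_{k+i}$ has rank $O(k)$ at every cut and needs width $2^k$.
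Some restriction on the distribution is unavoidable.
Membership queries do not help in distribution-free agnostic learning \cite{Fe09}, and automata are cryptographically hard to learn without them \cite{KV94}.

Several of our tools are borrowed.
Approximating the mean of an unknown cluster by trying many small samples is due to Inaba, Katoh and Imai \cite{IKI94}, and sparsifying a convex combination by sampling is Maurey's argument \cite{P81}.
Recursion on a guessed midpoint appears in Savitch's theorem \cite{S70} and in the recursive greedy algorithm of Chekuri and P\'al \cite{CP05}.
Building a controller backward against given distributions of prefixes resembles the policy search of Bagnell et al.\ \cite{BKNS03}.
Graph coloring is a familiar source of hardness for finding small consistent automata \cite{PW93,DYS26}.
Our reduction adapts it to the uniform distribution with membership queries.

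\section{Preliminaries}

The variable order is $x_1,\dots,x_m$ with $m\ge2$, and the output values are $0,\dots,K-1$.
Logarithms have base $2$, and strings are written in bold.
It is convenient to let $x_i$ range over a finite alphabet $\Sigma_i$, although the final output is always binary.
For $0\le a\le b\le m$, put $\Sigma_{a,b}=\Sigma_{a+1}\times\dots\times\Sigma_b$.

An \emph{$(a,b]$-automaton} $G$ has a finite set of states at each level $a,\dots,b$, with a single state at level $a$.
Each state at level $i<b$ has one successor at level $i+1$ for each letter of $\Sigma_{i+1}$.
We write $G(\bm{u})$ for the state at level $b$ reached by $\bm{u}\in\Sigma_{a,b}$.
The \emph{width} of $G$ is the largest number of states at one level.
A \emph{layered diagram} is a $(0,m]$-automaton whose states at level $m$ are labeled with output values.

Over the binary alphabet, a layered diagram of width $w$ is an OMTBDD with at most $(m+1)w$ nodes, once equally labeled sinks are merged.
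Conversely, an OMTBDD with $n$ nodes becomes a layered diagram of width at most $n$ when each node is copied to the levels skipped by its incoming edges.
So a guarantee against width $n$ is also a guarantee against all OMTBDDs with $n$ nodes.

Let $f:\{0,1\}^m\to\{0,\dots,K-1\}$ be arbitrary.
A \emph{membership query} for $\bm{x}$ returns $f(\bm{x})$.
For a distribution $D$ on $\{0,1\}^m$, define
\[
\err(h)=\Pr_{\bm{x}\sim D}[h(\bm{x})\ne f(\bm{x})],\qquad \opt_w=\min_g\err(g),
\]
where $g$ ranges over the layered diagrams of width at most $w$.

We say that $D$ has \emph{memory $r$} if it is specified by a binary $(0,m]$-automaton of width at most $r$ and a rational number $\theta_s\in[0,1]$ for each state $s$ at a level less than $m$.
Given that $x_1\cdots x_i$ reaches $s$, the bit $x_{i+1}$ is $1$ with probability $\theta_s$.
Product distributions have memory $1$, and Markov chains of order $k$ have memory $2^k$.
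The uniform distribution on the inputs accepted by a layered diagram of width $r$ has memory $r$.
Threshold tests on independent real features have memory $2$ if the tests of each feature are consecutive and sorted.

The learner is given the specification of $D$, whose length is denoted by $|D|$.
We count a draw from an explicit rational distribution as a polynomial-time operation.

\section{Prefix Averages}\label{sec:avg}

In this section, strings are drawn from a product distribution $P=P_1\times\dots\times P_m$ on $\Sigma_{0,m}$ in which every letter has positive probability.
Section~\ref{sec:code} reduces distributions of memory $r$ to this case.

Let $\cH_a$ be the space of functions $\phi:\Sigma_{a,m}\to\mathbb{R}^K$ with the norm $\|\phi\|^2=\E_{\bm{y}}|\phi(\bm{y})|^2$, where $|\cdot|$ is the Euclidean length.
In particular, $\cH_m=\mathbb{R}^K$.
For $\phi\in\cH_a$ and $\bm{u}\in\Sigma_{a,b}$, the \emph{restriction} $\phi_{\bm{u}}\in\cH_b$ is defined by $\phi_{\bm{u}}(\bm{y})=\phi(\bm{u}\bm{y})$.
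Since $P$ is a product, $\|\phi\|^2=\E_{\bm{u}}\|\phi_{\bm{u}}\|^2$.

For an $(a,b]$-automaton $G$ and a nonempty finite set $Q\subseteq\cH_b$, let
\begin{align*}
\cL(G)&=\{\psi\in\cH_a\mid \psi_{\bm{u}}\text{ depends only on }G(\bm{u})\},\\
\cC(G,Q)&=\{\psi\in\cL(G)\mid \psi_{\bm{u}}\in\conv\,Q\text{ for all }\bm{u}\in\Sigma_{a,b}\}.
\end{align*}
The first set is a linear subspace and the second is compact and convex.
Define
\[
V(\phi,G)=\dist(\phi,\cL(G))^2,\qquad B(\phi,G,Q)=\dist(\phi,\cC(G,Q))^2 .
\]
Thus $B$ is the loss of the best way to run $G$ and then continue with a mixture of members of $Q$.
The quantity $V$ measures only the part of $\phi$ that $G$ forgets between levels $a$ and $b$.
It does not count the difficulty of computing $\phi$ after level $b$.

For each reachable state $p$ at level $b$, put
\begin{gather*}
\pi_p=\Pr[G(\bm{u})=p],\qquad \phi^p=\E[\phi_{\bm{u}}\mid G(\bm{u})=p],\\
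v_p=\E\big[\|\phi_{\bm{u}}-\phi^p\|^2\mid G(\bm{u})=p\big].
\end{gather*}
Expanding the square around $\phi^p$ shows that $V(\phi,G)=\sum_p\pi_pv_p$ and that, for any elements $z^p\in\cH_b$,
\begin{equation}\label{eq:pyth}
\E_{\bm{u}}\|\phi_{\bm{u}}-z^{G(\bm{u})}\|^2=V(\phi,G)+\sum_p\pi_p\|\phi^p-z^p\|^2 .
\end{equation}

The learner would like to know the means $\phi^p$, but it does not know $G$.
For a tuple $U=(\bm{u}^1,\dots,\bm{u}^t)$ of strings in $\Sigma_{a,b}$, it can evaluate the \emph{prefix average}
\[
\phi_U=\frac1t\sum_{k=1}^t\phi_{\bm{u}^k}.
\]
Call $U$ \emph{pure for $p$} if all its strings reach $p$.
A tuple of independent random strings is pure for $p$ with probability $\pi_p^t$.
Conditioned on this event its strings are still independent, so for every fixed $z\in\cH_b$,
\begin{equation}\label{eq:sample}
\E\,\phi_U=\phi^p,\qquad \E\|\phi_U-z\|^2=\|\phi^p-z\|^2+v_p/t .
\end{equation}
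Our algorithm draws enough tuples to include many pure ones for every state that is not too rare.
It never has to recognize which tuples are pure.

\section{Algorithm}

\subsection{Hypothesis Data Structure}

Let $e_0,\dots,e_{K-1}$ be the unit vectors of $\mathbb{R}^K$, and let $\Delta$ be their convex hull.
The algorithm grows a \emph{mixed diagram}, in which every node $q$ at level $a$ represents a function $h_q\in\cH_a$ with values in $\Delta$.
\begin{itemize}
\item At level $m$ there are $K$ sinks, which represent $e_0,\dots,e_{K-1}$.
\item A node $q$ at level $a<m$ has a list of $L$ nodes at level $a+1$ for each $\sigma\in\Sigma_{a+1}$.
The restriction $(h_q)_\sigma$ is the average of the functions that these $L$ nodes represent.
\end{itemize}
We identify a list of nodes with the set of functions that they represent.

To \emph{fix} a mixed diagram is to choose one entry of every list, uniformly and independently.
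Together with a root $q$ at level $0$, this gives a layered diagram.
A path visits each level once, so the fixed diagram outputs $k$ on $\bm{x}$ with probability equal to the $k$-th coordinate of $h_q(\bm{x})$.

Given $w$, $r$ and $0<\varepsilon\le\gamma\le1$, we use the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
W=wr,\quad d=\lceil\log m\rceil,\quad R=1+\lceil2/\gamma\rceil,\quad t=2dR^2,\\
\eta=\frac{\varepsilon}{2m},\quad L=\lceil2/\eta\rceil,\quad M=\lceil2R^2W/\eta\rceil^{t}.
\end{gathered}
\end{equation}
A \emph{target} is a member of some $\cH_a$ with values in $R\Delta$.
Prefix averages of targets are targets.
The first target will be the indicator vector of the label multiplied by $R$.
This scaling makes squared distance nearly an affine function of the error probability (Lemma~\ref{lem:err}).

\subsection{Pseudocode}\label{sec:code}

The core of the method is the procedure Fit (Algorithm~\ref{alg:fit}).
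It receives a target $\phi\in\cH_a$ and a list $Q$ of nodes already built at level $b$.
It returns a node at level $a$ that approximates $\phi$ and all of whose paths pass through $Q$.
Every call uses fresh randomness.

\begin{algorithm}[tb]
\caption{Fit($\phi,a,b,Q$)}\label{alg:fit}
{\small
\begin{algorithmic}[1]
\REQUIRE a target $\phi\in\cH_a$ and a list $Q=(q_1,\dots,q_n)$ of nodes at level $b>a$
\ENSURE a new node at level $a$
\IF{$b=a+1$}
\STATE Create a node $q$ at level $a$, and set $T\gets\lceil8R^2n/\eta\rceil^2$.
\FOR{each $\sigma\in\Sigma_b$}
\STATE Draw $\bm{y}^1,\dots,\bm{y}^T\in\Sigma_{b,m}$ independently.
\STATE Find a probability vector $\lambda$ that minimizes\\ $\frac1T\sum_{k}\big|\phi_\sigma(\bm{y}^k)-\sum_i\lambda_ih_{q_i}(\bm{y}^k)\big|^2$.\label{line:qp}
\STATE Let the list of $q$ for $\sigma$ consist of $L$ independent draws from $Q$ according to $\lambda$.
\ENDFOR
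\STATE \textbf{return} $q$
\ENDIF
\STATE $c\gets\lfloor(a+b)/2\rfloor$
\FOR{$i=1$ to $M$}
\STATE Draw a tuple $U_i$ of $t$ independent strings in $\Sigma_{a,c}$.
\STATE $q'_i\gets\text{Fit}(\phi_{U_i},c,b,Q)$\label{line:right}
\ENDFOR
\STATE \textbf{return} $\text{Fit}(\phi,a,c,(q'_1,\dots,q'_M))$\label{line:left}
\end{algorithmic}
}
\end{algorithm}

We next express a distribution $D$ of memory $r$ through independent letters.
For each $i$, cut the interval $[0,1)$ at the numbers $\theta_s$ of the states $s$ at level $i-1$.
Let $\Sigma_i$ be the set of nonempty pieces, of which there are at most $r+1$, and let $P_i$ give each piece its length.
Put $\beta(s,\sigma)=1$ if $\sigma\subseteq[0,\theta_s)$, and $\beta(s,\sigma)=0$ otherwise.
For $\bm{\sigma}\in\Sigma_{0,m}$, define $\tau(\bm{\sigma})=x_1\cdots x_m$ by $x_i=\beta(s_{i-1},\sigma_i)$, where $s_{i-1}$ is the state of the automaton of $D$ reached by $x_1\cdots x_{i-1}$.
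If $\bm{\sigma}\sim P$, then $\tau(\bm{\sigma})\sim D$.

A layered diagram $h'$ over these letters is turned into a binary one by the following operation, which we call \emph{decoding}.
The states are the pairs $(q,s)$ of a state of $h'$ and a state of $D$ at the same level.
For each pair at level $i-1$ and each bit $x$, independently draw $\sigma$ from $P_i$ conditioned on $\beta(s,\sigma)=x$, taking any letter if this is impossible.
The $x$-successor of $(q,s)$ consists of the $\sigma$-successor of $q$ and the $x$-successor of $s$.
A pair at level $m$ has the label of $q$.

The whole method is shown in Algorithm~\ref{alg:main}.

\begin{algorithm}[tb]
\caption{ALearn-OMTBDD($D,w,\gamma,\varepsilon,\delta$)}\label{alg:main}
{\small
\begin{algorithmic}[1]
\ENSURE an OMTBDD that approximates $f$ under $D$
\STATE Let $\Phi\in\cH_0$ be the target $\Phi(\bm{\sigma})=R\,e_{f(\tau(\bm{\sigma}))}$, evaluated by membership queries.
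\STATE $J\gets\lceil(4/\varepsilon)\ln(2/\delta)\rceil$
\FOR{$j=1$ to $J$}
\STATE Start a mixed diagram with only its list $Q_0$ of $K$ sinks.
\STATE $q\gets\text{Fit}(\Phi,0,m,Q_0)$
\STATE Fix the mixed diagram rooted at $q$, and decode the result to obtain $h^{(j)}$.
\ENDFOR
\STATE Query $f$ at $\lceil8\varepsilon^{-2}\ln(4J/\delta)\rceil$ fresh samples from $D$.
\STATE \textbf{return} the reduced form of an $h^{(j)}$ with the fewest mistakes on these samples
\end{algorithmic}
}
\end{algorithm}

\subsection{Example of Algorithm Execution}

Let $m=4$ and $K=2$, let $D$ be uniform, and identify letters with bits.
Let $f$ be the parity of its input, except that $f(0000)=1$.
The first call of Fit cuts after $x_2$.
The parity automaton sends $00$ and $11$ to its even state, and $01$ and $10$ to its odd state.

Take $t=2$ for illustration.
The tuple $(01,10)$ is pure, and its average is $Re_{1\oplus x_3\oplus x_4}$.
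The tuple $(00,11)$ is also pure.
Its average is $Re_{x_3\oplus x_4}$, except for the value $(R/2,R/2)$ at $x_3x_4=00$.
The tuple $(11,01)$ is not pure, and its average is the constant $(R/2,R/2)$.

Line~\ref{line:right} builds a diagram on $x_3,x_4$ for each of these averages.
Line~\ref{line:left} then fits $x_1,x_2$ to the original target, with these diagrams as the available continuations.
The continuation built from $(11,01)$ is useless, but it only adds an option that can be ignored.
Here $v_{\mathrm{odd}}=0$ and $v_{\mathrm{even}}=R^2/8$.
By (\ref{eq:sample}), a random pure tuple for the even state hands the right half an extra squared error of $R^2/(8t)$.

\subsection{Correctness and Efficiency}

\begin{theorem}\label{th:main}
Let $f:\{0,1\}^m\to\{0,\dots,K-1\}$ be arbitrary, let $D$ have memory $r$, and let $w\ge1$, $0<\varepsilon\le\gamma\le1$ and $0<\delta<1$.
With probability at least $1-\delta$, ALearn-OMTBDD outputs an OMTBDD $h$ in the order $x_1,\dots,x_m$ such that
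\[
\err(h)\le(1+\gamma)\,\opt_w+\varepsilon .
\]
The diagram has at most $\Lambda=(wrm/\varepsilon)^{O(\gamma^{-2}\log^2m)}$ nodes, and the running time is at most $\Lambda\cdot\mathrm{poly}(K,|D|,\log(2/\delta))$.
The membership queries are nonadaptive.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

For constant $\gamma$, the time is quasi-polynomial in $w$, $r$, $m$ and $1/\varepsilon$.
Taking $\gamma=\varepsilon$ gives error $\opt_w+2\varepsilon$, in quasi-polynomial time whenever $1/\varepsilon$ is polylogarithmic.

\begin{remark}
The theorem also decides approximately whether a compact and accurate diagram exists.
Given $n$ and $\alpha$, run the algorithm with $w=n$ and estimate the error of its output within $\varepsilon$.
If the estimate is at most $(1+\gamma)\alpha+2\varepsilon$, we hold an OMTBDD with error at most $(1+\gamma)\alpha+3\varepsilon$.
Otherwise, no OMTBDD with $n$ nodes in the given order has error at most $\alpha$.
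The conclusion is correct with high probability.
\end{remark}

\section{Lower Bound on the Running Time}

The exponent in Theorem~\ref{th:main} grows as $\gamma$ decreases.
The next theorem shows that some such growth is necessary.
It places no restriction on the output diagram other than the time needed to write it.

\begin{theorem}\label{th:hard}
For every integer $C\ge1$ there is a constant $A$ with the following property.
Consider a randomized algorithm that receives $m$, $w$, $\varepsilon$ and membership queries for $f:\{0,1\}^m\to\{0,1\}$.
Suppose that, with probability at least $2/3$, it outputs an OBDD in the order $x_1,\dots,x_m$ whose error under the uniform distribution is at most $\opt_w+\varepsilon$.
\begin{enumerate}
\item If it runs in time $(wm/\varepsilon)^C$ on all instances, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item If it runs in time $(wm/\varepsilon)^C$ on the instances with $1/\varepsilon\le(\log w)^A$, then 3-SAT with $\ell$ variables can be decided in randomized time $2^{o(\ell)}$.
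\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:hard}.
\end{proof}

The instances in the second statement are solved by ALearn-OMTBDD in quasi-polynomial time.

\section{Conclusions and Future Work}

We showed that membership queries suffice to approximate any function by an OMTBDD almost as accurately as the best diagram of a given width, in quasi-polynomial time.
We also showed that a fully polynomial algorithm with additive error is unlikely to exist.
This gives an algorithmic answer to the question raised in \cite{N23}, for a given variable order and for data distributions of small memory.
The exponent is too large for direct use on the datasets of that paper.

The main open problem is whether error $O(\opt_w)+\varepsilon$ can be reached in polynomial time, or at least with an output of polynomial size.
Theorem~\ref{th:hard} excludes neither possibility.
It would also be useful to treat hidden Markov distributions, where the state that governs the next bit is not determined by the prefix.

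\begin{thebibliography}{99}

\bibitem{A87} D.~Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87--106.

\bibitem{BKNS03} J.~A. Bagnell, S.~Kakade, A.~Y. Ng, J.~Schneider, Policy search by dynamic programming, in: NIPS, 2003.

\bibitem{BBK24} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, E.~Tang, Learning the closest product state, arXiv:2411.04283.

\bibitem{BLQT22} G.~Blanc, J.~Lange, M.~Qiao, L.-Y. Tan, Properly learning decision trees in almost polynomial time, Journal of the ACM 69 (2022).

\bibitem{BLT22} G.~Blanc, J.~Lange, L.-Y. Tan, Reconstructing decision trees, arXiv:2012.08735.

\bibitem{B86} R.~E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Transactions on Computers 35 (1986) 677--691.

\bibitem{CC26} C.~Cedillo Vayson de Pradenne, J.~Cotler, Proper agnostic learning of matrix product states and tree tensor networks, arXiv:2609.30148.

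\bibitem{CP05} C.~Chekuri, M.~P\'al, A recursive greedy algorithm for walks in directed graphs, in: FOCS, 2005.

\bibitem{DYS26} R.~C. Dumitru, R.~Yoshinaka, A.~Shinohara, Learning deterministic finite-state machines from the prefixes of a single string is NP-complete, arXiv:2601.12621.

\bibitem{Fe09} V.~Feldman, On the power of membership queries in agnostic learning, Journal of Machine Learning Research 10 (2009) 163--182.

\bibitem{F97} M.~Fujita, P.~C. McGeer, J.~C.-Y. Yang, Multi-terminal binary decision diagrams: an efficient data structure for matrix representation, Formal Methods in System Design 10 (1997) 149--169.

\bibitem{GG95} R.~Gavald\`a, D.~Guijarro, Learning ordered binary decision diagrams, in: ALT, 1995.

\bibitem{G26} A.~Gheorghiu, Efficient agnostic learning of DNFs with queries, arXiv:2612.45248.

\bibitem{GKK08} P.~Gopalan, A.~T. Kalai, A.~R. Klivans, Agnostically learning decision trees, in: STOC, 2008.

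\bibitem{GKM12} P.~Gopalan, A.~R. Klivans, R.~Meka, Learning functions of halfspaces using prefix covers, in: COLT, 2012.

\bibitem{IKI94} M.~Inaba, N.~Katoh, H.~Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, in: Symposium on Computational Geometry, 1994.

\bibitem{KSS94} M.~Kearns, R.~Schapire, L.~Sellie, Toward efficient agnostic learning, Machine Learning 17 (1994) 115--141.

\bibitem{KV94} M.~Kearns, L.~Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, Journal of the ACM 41 (1994) 67--95.

\bibitem{KTK80} M.~K. Kozlov, S.~P. Tarasov, L.~G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Computational Mathematics and Mathematical Physics 20 (1980) 223--228.

\bibitem{N05} A.~Nakamura, An efficient query learning algorithm for ordered binary decision diagrams, Information and Computation 201 (2005) 178--198.

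\bibitem{N23} A.~Nakamura, Query learning algorithm for ordered multi-terminal binary decision diagrams, arXiv:2303.03195.

\bibitem{P81} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, S\'eminaire d'Analyse Fonctionnelle, 1980--1981.

\bibitem{PW93} L.~Pitt, M.~K. Warmuth, The minimum consistent DFA problem cannot be approximated within any polynomial, Journal of the ACM 40 (1993) 95--142.

\bibitem{RR95} D.~Ron, R.~Rubinfeld, Learning fallible deterministic finite automata, Machine Learning 18 (1995) 149--185.

\bibitem{S70} W.~J. Savitch, Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences 4 (1970) 177--192.

\bibitem{Z07} D.~Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory of Computing 3 (2007) 103--128.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

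We use two elementary facts.
First, a vector in $R\Delta$ and a vector in $\Delta$ have nonnegative inner product, so their squared distance is at most $R^2+1\le2R^2$.
Second, let $X_1,\dots,X_n$ be independent copies of a random element $X$ of $\cH_a$ with $\|X\|\le1$.
Then, for every fixed $z\in\cH_a$,
\begin{equation}\label{eq:maurey}
\E\Big\|z-\frac1n\sum_{i=1}^nX_i\Big\|^2\le\|z-\E X\|^2+\frac1n .
\end{equation}
This applies to the functions represented by nodes, because they take values in $\Delta$.

\begin{lemma}\label{lem:base}
Let $\phi\in\cH_a$ be a target, and let $q$ be the node returned by $\mathrm{Fit}(\phi,a,a+1,Q)$.
Then
\[
\E\|\phi-h_q\|^2\le\E_\sigma\,\dist(\phi_\sigma,\conv\,Q)^2+\eta .
\]
\end{lemma}
\begin{proof}
Fix a letter $\sigma$, and let $H$ be the $n\times n$ matrix of the inner products $\langle\phi_\sigma-h_{q_i},\phi_\sigma-h_{q_j}\rangle$.
For a probability vector $\lambda$, we have $\lambda^\top H\lambda=\|\phi_\sigma-\sum_i\lambda_ih_{q_i}\|^2$.
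Line~\ref{line:qp} minimizes $\lambda^\top\hat H\lambda$, where each entry of $\hat H$ is the average of $T$ independent unbiased estimates of the corresponding entry of $H$.
Each estimate has absolute value at most $2R^2$, so
\[
\E\max_{i,j}|\hat H_{ij}-H_{ij}|\le\Big(\sum_{i,j}\E(\hat H_{ij}-H_{ij})^2\Big)^{1/2}\le\frac{2R^2n}{\sqrt T}\le\frac\eta4 .
\]
For every probability vector, the two quadratic forms differ by at most this maximum.
Hence the chosen $\lambda$ satisfies
\[
\E\,\lambda^\top H\lambda\le\dist(\phi_\sigma,\conv\,Q)^2+\eta/2 .
\]
By (\ref{eq:maurey}), replacing $\lambda$ by $L$ draws adds at most $1/L\le\eta/2$ in expectation.
Averaging over $\sigma$ proves the lemma.
\end{proof}

The next lemma is the heart of the proof.
Put $\kappa_j=(1+1/t)^j-1$.

\begin{lemma}\label{lem:fit}
Let $1\le b-a\le2^j$, let $\phi\in\cH_a$ be a target, and let $Q$ be a nonempty list of nodes at level $b$.
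Let $q$ be the node returned by $\mathrm{Fit}(\phi,a,b,Q)$.
Then every $(a,b]$-automaton $G$ of width at most $W$ satisfies
\[
\E\|\phi-h_q\|^2\le B(\phi,G,Q)+\kappa_jV(\phi,G)+(2(b-a)-1)\eta .
\]
\end{lemma}
\begin{proof}
We use induction on $j$.
If $b-a=1$, the claim follows from Lemma~\ref{lem:base}, because $\E_\sigma\dist(\phi_\sigma,\conv\,Q)^2\le B(\phi,G,Q)$ and $\kappa_j\ge0$.
So let $b-a\ge2$.
Both $c-a$ and $b-c$ lie between $1$ and $2^{j-1}$.
Abbreviate
\begin{gather*}
\kappa=\kappa_{j-1},\qquad B=B(\phi,G,Q),\qquad V=V(\phi,G),\\
\eta_1=(2(c-a)-1)\eta,\qquad \eta_2=(2(b-c)-1)\eta .
\end{gather*}

Let $G'$ be the part of $G$ between levels $a$ and $c$.
For each reachable state $p$ at level $c$, let $G_p$ be the $(c,b]$-automaton obtained by starting $G$ at $p$.
All these automata have width at most $W$.
We use the notation $\pi_p$, $\phi^p$ and $v_p$ of Section~\ref{sec:avg} for $G'$, and put $v=V(\phi,G')=\sum_p\pi_pv_p$.

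Let $Z\in\cC(G,Q)$ and $Y\in\cL(G)$ be the points of these sets nearest to $\phi$.
For $\bm{u}\in\Sigma_{a,c}$ and $\bm{u}'\in\Sigma_{c,b}$, we have $G(\bm{u}\bm{u}')=G_p(\bm{u}')$ with $p=G'(\bm{u})$.
Thus the restrictions $Z_{\bm{u}}$ and $Y_{\bm{u}}$ depend only on $p$, and we denote them by $Z^p$ and $Y^p$.
They satisfy $Z^p\in\cC(G_p,Q)$ and $Y^p\in\cL(G_p)$.
By (\ref{eq:pyth}),
\begin{equation}\label{eq:split}
\sum_p\pi_p\|\phi^p-Z^p\|^2=B-v,\qquad \sum_p\pi_p\|\phi^p-Y^p\|^2=V-v .
\end{equation}
In particular, $v\le V$.

\medskip\noindent
\underline{One call on the right half}

Fix $p$.
Let $U$ be a random tuple conditioned to be pure for $p$, and let $X^p\in\cH_c$ be the function of the node returned by $\mathrm{Fit}(\phi_U,c,b,Q)$.
For each value of $U$, the induction hypothesis for $G_p$ gives
\[
\E\big[\|\phi_U-X^p\|^2\mid U\big]\le\|\phi_U-Z^p\|^2+\kappa\|\phi_U-Y^p\|^2+\eta_2 .
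\]
The elements $Z^p$ and $Y^p$ do not depend on $U$, so (\ref{eq:sample}) applies to both terms.
Also $\phi^p-\E X^p=\E[\phi_U-X^p]$.
Jensen's inequality therefore yields
\[
\|\phi^p-\E X^p\|^2\le\|\phi^p-Z^p\|^2+\kappa\|\phi^p-Y^p\|^2+(1+\kappa)\frac{v_p}t+\eta_2 .
\]
Averaging over $p$ and using (\ref{eq:split}), we obtain
\begin{equation}\label{eq:right}
\sum_p\pi_p\|\phi^p-\E X^p\|^2\le(B-v)+\kappa(V-v)+(1+\kappa)\frac vt+\eta_2 .
\end{equation}

\medskip\noindent
\underline{The list of continuations}

Let $Q'=(q'_1,\dots,q'_M)$.
The pairs $(U_i,h_{q'_i})$ are independent and identically distributed.
Let $I_p$ be the set of indices $i$ for which $U_i$ is pure for $p$.
Conditioned on $I_p$, the functions $h_{q'_i}$ with $i\in I_p$ are independent copies of $X^p$.
If $I_p$ is nonempty, their average lies in $\conv\,Q'$ and (\ref{eq:maurey}) applies.
If it is empty, we still have $\dist(\phi^p,\conv\,Q')^2\le2R^2$.
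In both cases,
\[
\E\big[\dist(\phi^p,\conv\,Q')^2\mid I_p\big]\le\|\phi^p-\E X^p\|^2+\frac{2R^2}{|I_p|+1}.
\]
The size of $I_p$ is binomial with parameters $M$ and $\pi_p^t$, so
\[
\E\frac1{|I_p|+1}=\frac{1-(1-\pi_p^t)^{M+1}}{(M+1)\pi_p^t}\le\min\Big\{1,\frac1{M\pi_p^t}\Big\}\le\frac1{M^{1/t}\pi_p}.
\]
There are at most $W$ states $p$, and $2R^2W/M^{1/t}\le\eta$ by (\ref{eq:par}).
By (\ref{eq:pyth}),
\[
B(\phi,G',Q')=v+\sum_p\pi_p\,\dist(\phi^p,\conv\,Q')^2 .
\]
Combining these facts with (\ref{eq:right}) gives
\begin{equation}\label{eq:list}
\E\,B(\phi,G',Q')\le B+\kappa(V-v)+(1+\kappa)\frac vt+\eta_2+\eta .
\end{equation}

\medskip\noindent
\underline{The call on the left half}

Line~\ref{line:left} uses fresh randomness.
We may therefore condition on everything built so far and apply the induction hypothesis to $\phi$, $G'$ and $Q'$.
Together with (\ref{eq:list}), this gives
\begin{align*}
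\E\|\phi-h_q\|^2&\le\E\,B(\phi,G',Q')+\kappa v+\eta_1\\
&\le B+\kappa V+(1+\kappa)\frac vt+\eta_1+\eta_2+\eta .
\end{align*}
Finally, $v\le V$, $\kappa+(1+\kappa)/t=\kappa_j$, and $\eta_1+\eta_2+\eta=(2(b-a)-1)\eta$.
\end{proof}

\begin{lemma}\label{lem:err}
Each diagram $h^{(j)}$ built by ALearn-OMTBDD satisfies
\[
\E\,\err(h^{(j)})\le(1+\gamma)\,\opt_w+\varepsilon/4 .
\]
\end{lemma}
\begin{proof}
Let $g$ be a layered diagram of width at most $w$ with error $\opt_w$.
Put $f'=f\circ\tau$ and $g'=g\circ\tau$, so that $\Pr_P[f'\ne g']=\opt_w$.
Running $g$ together with the automaton of $D$ gives a $(0,m]$-automaton $G$ of width at most $W=wr$ whose last state determines $g'$.
Hence $e_{g'}\in\cC(G,Q_0)$ and $Re_{g'}\in\cL(G)$.
Since $\Phi=Re_{f'}$,
\begin{align*}
B(\Phi,G,Q_0)&\le\|Re_{f'}-e_{g'}\|^2=(R-1)^2+2R\,\opt_w,\\
V(\Phi,G)&\le\|Re_{f'}-Re_{g'}\|^2=2R^2\,\opt_w .
\end{align*}
Also $\kappa_d\le\exp(d/t)-1\le2d/t=1/R^2$.
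By Lemma~\ref{lem:fit}, the root $q$ satisfies
\begin{equation}\label{eq:upper}
\E\|\Phi-h_q\|^2\le(R-1)^2+2(R+1)\,\opt_w+2m\eta .
\end{equation}

Let $\rho(\bm{\sigma})$ be the coordinate of $h_q(\bm{\sigma})$ indexed by $f'(\bm{\sigma})$.
From $|h_q(\bm{\sigma})|^2\ge\rho(\bm{\sigma})^2\ge2\rho(\bm{\sigma})-1$ we get
\[
|\Phi(\bm{\sigma})-h_q(\bm{\sigma})|^2\ge(R-1)^2+2(R-1)(1-\rho(\bm{\sigma})).
\]
The diagram $h'$ obtained by fixing errs on $\bm{\sigma}$ with probability $1-\rho(\bm{\sigma})$.
Comparing with (\ref{eq:upper}), and using $R-1\ge2/\gamma\ge2$, we obtain
\[
\E\Pr_P[h'\ne f']\le\frac{R+1}{R-1}\,\opt_w+\frac{m\eta}{R-1}\le(1+\gamma)\,\opt_w+\frac\varepsilon4 .
\]

It remains to check that decoding preserves the expected error.
Fix $h'$ and a string $\bm{x}$ with $D(\bm{x})>0$.
The string $\bm{x}$ determines the states $s_0,\dots,s_m$ of $D$.
The letters met along its path in the decoded diagram are independent, and the $i$-th has the law $P_i$ conditioned on $\beta(s_{i-1},\sigma_i)=x_i$.
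This is exactly the law of $\bm{\sigma}\sim P$ conditioned on $\tau(\bm{\sigma})=\bm{x}$.
Thus the expected error of the decoded diagram under $D$ equals $\Pr_P[h'\ne f']$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\alpha=(1+\gamma)\opt_w$.
We claim that each $h^{(j)}$ has error at most $\alpha+\varepsilon/2$ with probability at least $\varepsilon/4$.
This is trivial if $\alpha+\varepsilon/2\ge1$.
Otherwise, Lemma~\ref{lem:err} and Markov's inequality bound the failure probability by
\[
\frac{\alpha+\varepsilon/4}{\alpha+\varepsilon/2}\le1-\frac\varepsilon4 .
\]
So at least one of the $J$ independent trials succeeds, except with probability $\delta/2$.
By Hoeffding's inequality, all $J$ empirical errors are within $\varepsilon/4$ of the true errors, except with probability $\delta/2$.
When both events hold, the output has error at most $\alpha+\varepsilon$.

Next, we bound the cost of a trial.
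The recursion has depth at most $d$, and each call on two or more variables makes $M+1$ recursive calls.
Hence there are at most $(M+1)^d$ calls on a single variable, each of which creates one node.
The decoded diagram has at most $r(M+1)^d$ internal nodes and at most twice as many reachable sinks.

Every target is an average of at most $t^d\le M^d$ restrictions of $\Phi$, so it can be evaluated with that many membership queries.
The function of a node can be evaluated by one pass through the mixed diagram, using rational numbers whose denominators divide $L^m$.
Every list $Q$ has length $M$ or $K$.
Line~\ref{line:qp} is a convex quadratic program with rational data, and such programs can be solved exactly in time polynomial in their bit length \cite{KTK80}.
A trial therefore takes time polynomial in $(M+1)^d$, $K$ and $|D|$.
Since $\gamma\ge\varepsilon$, the choices in (\ref{eq:par}) give
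\[
d\log(M+1)=O\big(\gamma^{-2}\log^2m\cdot\log(wrm/\varepsilon)\big),
\]
and the stated bounds follow.

Finally, the queried points are determined by the tuples, the suffixes $\bm{y}^k$ and the last sample.
All of these are drawn independently of the answers, and their numbers are fixed in advance.
So the queries are nonadaptive.
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

We use Zuckerman's theorem \cite{Z07}: for every $\zeta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\zeta}$.

Let $\Gamma$ be a graph on the vertex set $\{0,1\}^\nu$, where $N=2^\nu\ge64$.
Let $k$ be a power of two with $8\le k\le N$, and put
\[
\mu=(k+8)\nu,\qquad S=N^{k/2},\qquad \varepsilon=N^{-4}/2 .
\]
We define a Boolean function $f_\Gamma$ whose variables encode, in this order,
\begin{itemize}
\item vertices $\bm{u}_1,\dots,\bm{u}_k$,
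\item an index $j\in\{1,\dots,k\}$,
\item two vertices $\bm{v},\bm{v}'$, and
\item two strings $\bm{z},\bm{z}'\in\{0,1\}^\mu$.
\end{itemize}
The number of variables is $m=3k\nu+18\nu+\log k\le N^2$.
Call an input \emph{critical} if $\bm{v}$ and $\bm{v}'$ are adjacent and $\bm{u}_j\in\{\bm{v},\bm{v}'\}$.
On a critical input, $f_\Gamma$ is $0$ if $\bm{u}_j=\bm{v}$ and $1$ if $\bm{u}_j=\bm{v}'$.
On any other input, $f_\Gamma$ is the inner product of $\bm{z}$ and $\bm{z}'$ modulo $2$.

\begin{lemma}\label{lem:ind}
Suppose that $\Gamma$ is $\chi$-colorable and that $w=\chi^kN^3\le S$.
Let $h$ be a layered diagram of width at most $S$ whose error for $f_\Gamma$ under the uniform distribution is at most $\opt_w+\varepsilon$.
Then an independent set of $\Gamma$ of size at least $\sqrt N/4$ can be computed from $h$ in time polynomial in $S$.
\end{lemma}
\begin{proof}
We first recall the standard discrepancy bound for the inner product.
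Take any layered diagram of width at most $S$, and fix all variables except $\bm{z},\bm{z}'$.
The state $s(\bm{z})$ reached after $\bm{z}$ determines a $\pm1$-valued output function $F_{s(\bm{z})}$ of $\bm{z}'$.
The correlation of the diagram with the inner product is the average of the Fourier coefficients $\hat F_{s(\bm{z})}(\bm{z})$.
By the Cauchy--Schwarz inequality and Parseval's identity, its square is at most
\[
2^{-\mu}\sum_s\sum_{\bm{z}}\hat F_s(\bm{z})^2\le S2^{-\mu}=N^{-k/2-8}.
\]
So on every noncritical setting of the other variables, the error of the diagram is within $N^{-4}/4$ of $1/2$.

Fix a proper $\chi$-coloring.
Consider the diagram that stores the colors of $\bm{u}_1,\dots,\bm{u}_k$, then stores $j$, $\bm{v}$ and $\bm{v}'$, and outputs $0$ exactly when $\bm{u}_j$ and $\bm{v}$ have the same color.
It has width at most $\chi^kkN^2\le w$, and it is correct on every critical input.
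Applying the discrepancy bound to this diagram and to $h$, we obtain
\begin{equation}\label{eq:crit}
\Pr[\text{the input is critical and }h\ne f_\Gamma]\le\varepsilon+N^{-4}/2=N^{-4}.
\end{equation}

Now let $s$ be the state of $h$ after $\bm{u}_1,\dots,\bm{u}_k$ have been read.
Define
\[
p_{s,j}(\bm{v})=\Pr[\bm{u}_j=\bm{v}\mid s],\qquad \xi_{s,j}=\sum_{(\bm{v},\bm{v}')}\min\{p_{s,j}(\bm{v}),p_{s,j}(\bm{v}')\},
\]
where the sum is over the ordered pairs of adjacent vertices.
The output of $h$ is determined by $s,j,\bm{v},\bm{v}',\bm{z},\bm{z}'$.
If $\bm{v}$ and $\bm{v}'$ are adjacent, this output is wrong either when $\bm{u}_j=\bm{v}$ or when $\bm{u}_j=\bm{v}'$.
Hence the left side of (\ref{eq:crit}) is at least $N^{-2}\E_{s,j}\xi_{s,j}$, and so $\E_{s,j}\xi_{s,j}\le N^{-2}$.

The set $I_{s,j}=\{\bm{v}\mid p_{s,j}(\bm{v})>\xi_{s,j}\}$ is independent, because an edge inside it would contribute more than $\xi_{s,j}$ to the sum defining $\xi_{s,j}$.
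Its complement has $p_{s,j}$-probability at most $N\xi_{s,j}$.
Let $\alpha$ be the maximum of $1$ and all the sizes $|I_{s,j}|$.
The Shannon entropy of $p_{s,j}$ is then at most $1+\log\alpha+N\xi_{s,j}\nu$.
Since $s$ takes at most $S$ values, subadditivity of conditional entropy gives
\[
k\nu-\log S\le\mathrm{H}(\bm{u}_1,\dots,\bm{u}_k\mid s)\le\sum_{j=1}^k\mathrm{H}(\bm{u}_j\mid s)\le k\Big(1+\log\alpha+\frac\nu N\Big).
\]
Thus $\log\alpha\ge\nu/2-2$, that is, $\alpha\ge\sqrt N/4>1$.
All the numbers $p_{s,j}(\bm{v})$ can be computed by counting paths in $h$, so a largest $I_{s,j}$ can be found in time polynomial in $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Apply Zuckerman's theorem with $\zeta=1/(16C)$.
Choose $a\ge1$ so that, on large 3-SAT instances with $\ell$ variables, the reduction produces graphs with at most $\ell^a$ vertices.
Put $A=5a$.

Let $N$ be a sufficiently large power of two, and put $\chi=\lfloor N^{1/(8C)}\rfloor\ge2$.
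For the first statement, let $k$ be the least power of two that is at least $80C$.
For the second, let $k$ be the least power of two that is at least $\max\{80C,\varepsilon^{-1/A}\}$.
In both cases $k\le N$, and $w=\chi^kN^3\le N^{k/8+3}\le S$.
In the second case we also have $\log w\ge k\ge\varepsilon^{-1/A}$, so the assumed time bound applies.
On $f_\Gamma$, the running time of the learner is therefore at most
\[
(wm/\varepsilon)^C\le(\chi^kN^{10})^C\le N^{k/8+10C}\le S .
\]
Its output has at most $S$ nodes and hence width at most $S$.
Its queries are easy to answer from $\Gamma$.
By Lemma~\ref{lem:ind}, in time $N^{O(k)}$ we find an independent set of size $\sqrt N/4$ in any $\chi$-colorable $\Gamma$, with probability at least $2/3$.
The result can be checked, so $O(\log N)$ repetitions reduce the failure probability to $N^{-2}$.

Now take a graph with $n$ vertices, and let $N$ be the least power of two that is at least $n$.
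While $n'>0$ vertices are uncolored, replace each of them by $\lfloor N/n'\rfloor$ or $\lceil N/n'\rceil$ copies, so that there are $N$ copies in all.
Two copies are adjacent exactly when their originals are, so the chromatic number does not increase.
An independent set of $\sqrt N/4$ copies yields an independent set of at least $n'/(8\sqrt N)$ original vertices, which we give a new color.
If some round fails, we color all $n$ vertices differently.

If the chromatic number is at most $\chi$, then with high probability this uses $O(\sqrt n\log n)$ colors.
Otherwise the chromatic number exceeds $n^{1/(8C)}$, and we use at most $n$ colors.
For large $n$, the approximation ratio is thus at most $n^{1-1/(16C)}$, and the total time is $n^{O(k)}$.

In the first case $k$ is a constant, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
In the second case $k=O(n^{4/A})=O(\ell^{4/5})$, so 3-SAT is decided in randomized time $2^{O(\ell^{4/5}\log\ell)}=2^{o(\ell)}$.
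\end{proof}

\end{document}
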